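# Worst-Case Limits of AML and RMMV Channel Subspace Estimation from Low-Dimensional Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid massive MIMO receiver with $M$ antennas and $m\ll M$ RF chains must learn each user's dominant channel subspace from $m$-dimensional sketches. Haghighatshoar and Caire proposed four convex estimators for this task and proved two of them consistent. They left open the analysis of the other two, *approximate maximum likelihood* (AML) and *reduced multiple measurement vectors* (RMMV).

We show that, with the prescribed parameters, neither is consistent. Let $\Gamma_p$ be the captured power relative to that of the best $p$-dimensional beamformer. On coprime arrays of length $M=2q_1q_2$, we construct identifiable channels with exactly $p$ paths for which $\Gamma_p$ tends to a limit of order $1/p$ as the training length and the SNR grow. Here $p$ can be of order $\sqrt M$. On *every* selection of $o(M^{2/3})$ antennas that measures all lags, some channel forces $\Gamma_1\le1/2+\delta$ despite unlimited training, once $M$ and the SNR are large enough.

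We also bound the number of rounds needed by the concave-convex refinement of AML, with unlimited training and all lags measured. On an explicit selection of at most $2.5\sqrt M$ antennas, at any small fixed SNR, it can need $\frac14\log_2M-O(1)$ rounds to reach efficiency $1/2$. Conversely, at SNR polynomial in $M$, any fixed efficiency below one is reached in $M^{o(1)}$ rounds, and in $O(\log^2M)$ rounds if a valid polynomial power cap is imposed.

## I. Introduction

Consider a base station that listens to one user through $m$ of the $M$ elements of a uniform linear array. From $T$ training snapshots it must choose a $p$-dimensional beamformer that collects most of the user's power. Haghighatshoar and Caire [1] formulated this problem for hybrid digital-analog receivers. They scored an estimator by its *relative efficiency* $\Gamma_p$, the power it captures divided by the most that $p$ dimensions can capture.

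Two of their estimators, super-resolution (SR) and covariance matrix projection (CMP), fit a Toeplitz matrix to the sample covariance. For these they showed that $\Gamma_p\to1$ as $T\to\infty$ whenever the selected antennas measure every lag. The other two, AML and RMMV, were among the best in their simulations but were left without analysis [1, Sec. V].

There are good reasons to expect a similar theorem for AML and RMMV. The metric forgives wrong angles and wrong eigenvalues. AML approximates the likelihood at low signal-to-noise ratio (SNR). Moreover, if all antennas are observed and the channel covariance $S$ is circulant, AML converges to $(I+S)^{1/2}-I$, which has the same dominant subspaces as $S$.

The expectation fails because taking a matrix square root does not commute with selecting antennas. The resulting bias can rank weak or empty directions above the strong ones.

### A. Contribution

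All our results concern a fixed antenna selection in the limit $T\to\infty$.

1. For coprime arrays with $M=2q_1q_2$, we solve the high-SNR limit of both programs exactly on a family of channels. A channel of rank $p$ can have $\Gamma_p=O(1/p)$, although CMP recovers it (Theorem 1).
2. No large selection of $o(M^{2/3})$ antennas that measures all lags removes the bias. Above a constant SNR, the worst-case loss for $p=1$ is nearly 3 dB or more (Theorem 2).
3. Low SNR does not remove it either. On an explicit array, at any small fixed SNR, the worst-case efficiency tends to zero with $M$. The concave-convex procedure (CCCP), proposed in [1] to refine AML, then needs order $\log M$ rounds (Theorem 3).
4. When all lags are measured and the SNR is polynomial in $M$, the CCCP corrects the bias in a subpolynomial number of rounds (Theorem 4).

**Notation.** We write $[n]=\{0,\dots,n-1\}$ and $\mathsf e(x)=\exp(2\pi\mathrm ix)$. The cone of positive semidefinite (PSD) $M\times M$ Toeplitz matrices is $\mathbb T_+$. The spectral or Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $A^+$ is the pseudoinverse. The letter $c$ denotes positive absolute constants.

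## II. Related Work

Three lines of work bear on our question.

### A. Covariance Fitting

Estimators based on lag averages have finite-sample guarantees on sparse arrays [4], [5]. SPICE and its gridless versions [6], [7] weight the fit by the inverse sample covariance. All these methods reproduce an exactly known, identifiable covariance. AML and RMMV do not, so the same arguments do not apply to them.

### B. Multiple Measurement Vectors

AML is a gridless form of $\ell_{2,1}$-regularized least squares [2], [3], [8]. Exact recovery is known for separated frequencies under full or random sampling [9], [10]. The method of dual trigonometric polynomials, which we use for Theorem 1, comes from that literature.

The closest negative results are the rank-blindness of mixed-norm minimization, due to Davies and Eldar [11], and Bach's necessary condition for support consistency of the group Lasso [12]. Aliasing under a fixed selection is also noted in [2]. A wrong support, however, is compatible with $\Gamma_p\approx1$. To our knowledge, no earlier result shows that these methods can lose almost all the power of an identifiable channel.

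### C. Likelihood Maximization by Reweighting

The CCCP is due to Yuille and Rangarajan [13]. For Gaussian likelihoods it is closely related to reweighted sparse Bayesian learning [14], and the same Toeplitz iteration is used by Pote and Rao [15]. General theory gives sublinear rates of approach to stationarity [16], and Busbib and Wiesel [17] study the landscape of the Toeplitz likelihood. We count the rounds needed to obtain a useful beamformer, as a function of the array size.

## III. Channel Model and Problem Statement

We use the model of [1], with the noise variance scaled to one. The array response is $a(\theta)=(\mathsf e(d\theta))_{d\in[M]}$ for $\theta\in\mathbb R/\mathbb Z$. Uncorrelated paths with powers $\gamma_l$ give the covariance
$$S=\sum_l\gamma_l\,a(\theta_l)a(\theta_l)^H .$$
By Carathéodory's theorem, these finite sums are exactly the members of $\mathbb T_+$. The SNR is $\mathsf{snr}=\operatorname{Tr}(S)/M$, which we assume positive.

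Let $B$ be the $m\times M$ matrix that selects the antennas in $\mathcal D\subset[M]$. The receiver observes $T$ independent $\mathcal{CN}(0,C)$ vectors, where
$$C=I+BSB^H,$$
and forms their sample covariance $\widehat C$. An estimator returns a matrix in $\mathbb T_+$. If $\widehat\Pi$ projects onto a dominant $p$-dimensional eigenspace of that matrix, then
$$\Gamma_p=\frac{\operatorname{Tr}(S\widehat\Pi)}{\sum_{i\le p}\lambda_i(S)},\qquad \eta_p=\frac{\sum_{i\le p}\lambda_i(S)}{\operatorname{Tr}S},$$
with eigenvalues in decreasing order. The denominator of $\Gamma_p$ is at least $p\,\mathsf{snr}$. We ask how small $\Gamma_p$ can remain as $T\to\infty$.

## IV. Algorithms for Subspace Estimation

### A. Sampling Operators

For coprime $q_1,q_2$, the *coprime selection* consists of the elements of $[M]$ divisible by $q_1$ or by $q_2$ [1], [18]. A selection is a *complete cover* if every lag in $[M]$ is a difference of two of its elements. For a complete cover, every Hermitian Toeplitz matrix $R$ satisfies
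$$\|R\|\le\|R\|_F\le\sqrt M\,\|BRB^H\|_F. \tag{1}$$

Let $\mathcal V$ be the space of all matrices $BRB^H$ with $R$ Hermitian Toeplitz. The orthogonal projection $\mathcal P$ of Hermitian matrices onto $\mathcal V$ averages the entries that share a lag.

### B. AML and the Concave-Convex Procedure

Put $S_0=0$ and $C_k=I+BS_kB^H$. One round of the CCCP solves the semidefinite program
$$S_{k+1}\in\arg\min_{R\in\mathbb T_+}\ \operatorname{Tr}(C_k^{-1}BRB^H)+\operatorname{Tr}\big(\widehat C(I+BRB^H)^{-1}\big). \tag{2}$$
The AML estimate is $S_1$. We also consider a *capped* CCCP, which adds the constraint $\operatorname{Tr}R\le MP$ for a known $P\ge\mathsf{snr}$.

### C. RMMV

Let $\widetilde X$ be an $m\times m$ matrix with $\widetilde X\widetilde X^H=T\widehat C$. RMMV minimizes $\operatorname{Tr}R+\operatorname{Tr}W$ subject to
$$R\in\mathbb T_+,\qquad\begin{bmatrix}R&Z\\Z^H&W\end{bmatrix}\succeq0,\qquad\|\widetilde X-BZ\|_F\le\zeta .$$
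The tolerance prescribed in [1] is $\zeta=m$. Unless stated otherwise, we allow any $\zeta=o(\sqrt T)$.

For $A\succeq0$, define
$$F(A,Y)=\operatorname{Tr}A+\sup_V\big\{2\operatorname{Re}\operatorname{Tr}(V^HY)-\operatorname{Tr}(V^HAV)\big\}. \tag{3}$$
The supremum equals $\operatorname{Tr}(Y^HA^+Y)$ if the columns of $Y$ lie in the range of $A$, and is infinite otherwise. It is attained exactly when $AV=Y$. The function $F$ is lower semicontinuous, depends on $Y$ only through $YY^H$, and satisfies $F(tA,tY)=tF(A,Y)$ for $t>0$.

AML minimizes $F(I+BRB^H,\widehat C^{1/2})$. In RMMV, the least value of $\operatorname{Tr}W$ given $R$ and $Y=BZ$ is $\operatorname{Tr}(Y^H(BRB^H)^+Y)$. Also $\operatorname{Tr}R=(M/m)\operatorname{Tr}(BRB^H)$. Up to a positive scaling of its output, RMMV therefore minimizes
$$F(BRB^H,Y)\quad\text{over}\quad R\in\mathbb T_+,\quad \|Y-\widehat C^{1/2}\|_F\le\zeta/\sqrt T. \tag{4}$$

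### D. The Limit of Long Training

**Proposition 1.** Suppose that $F(BRB^H,Y)$ has a unique minimizer $R_*\in\mathbb T_+$. Let $Y_n\to Y$, and let $\tau_n,\zeta_n\ge0$ tend to zero. If $(R_n,Y_n')$ minimizes $F(\tau_nI+BRB^H,Y')$ over $R\in\mathbb T_+$ and $\|Y'-Y_n\|_F\le\zeta_n$, then $R_n\to R_*$.

*Proof.* For $\delta>0$, the cost of the feasible pair $(R_*+\delta I,Y_n)$ has a limit of at most $F(BR_*B^H,Y)+m\delta$. So the optimal costs have limit superior at most $F(BR_*B^H,Y)$. They dominate $(m/M)\operatorname{Tr}R_n$, so $R_n$ is bounded. By lower semicontinuity, every limit point is a minimizer. ∎

**Proposition 2.** Let $\mathcal D$ be a complete cover.

1. With $\widehat C=C$, the iterates (2), capped or not, are unique. We call them the *population iterates*. Each sample iterate converges almost surely to its population counterpart.
2. If $R$ is feasible and $A=I+BRB^H$ satisfies
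$$\mathcal P\big(A^{-1}CA^{-1}-C_k^{-1}\big)=0, \tag{5}$$
then $R$ is the population iterate $S_{k+1}$.
3. If the hypothesis of part 2 holds with $k=0$, the solution of (4) converges almost surely to $I+R$.

*Proof.* The function $\operatorname{Tr}(CA^{-1})$ is strictly convex on $A\succ0$, and $R\mapsto BRB^H$ is injective. The objective in (2) is continuous and coercive, locally uniformly in $(C_k,\widehat C)$. Since $\widehat C\to C$, part 1 follows by induction on $k$.

Equation (5) says that the gradient vanishes on all of $\mathcal V$, which gives part 2. For $k=0$, it also says that $A=B(I+R)B^H$ is the unique minimizer of $F(\cdot,C^{1/2})$ on the PSD part of $\mathcal V$. Proposition 1 then gives part 3. ∎

Every limit of dominant subspaces is a dominant subspace of the limiting matrix. It therefore suffices to bound $\Gamma_p$ over the dominant subspaces of the limits.

## V. Performance Analysis and Discussion

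We begin with coprime sampling in the regime $\eta_p\approx1$, which is the one used to compare estimators in [1].

**Theorem 1.** Let $\mathcal D$ be the coprime selection with $M=2q_1q_2$, and let $q=\min(q_1,q_2)$. In each case below there is $S^\circ\in\mathbb T_+$ such that, for $S=\rho S^\circ$, the efficiencies of AML and RMMV converge in probability to the stated limit as $\rho,T\to\infty$, at any relative speed.

- (a) If $p=8K$ for an integer $2\le K\le(q-1)/5$, then $S^\circ$ has exactly $p$ paths, and
$$\eta_p=1,\qquad\Gamma_p\to\frac{600}{p+600}.$$
- (b) If $p=2K$ for an integer $3\le K\le(q-1)/3$, then
$$\eta_p=\frac p{p+5},\qquad\Gamma_p\to\frac5p .$$

In both cases, $S$ is the only member of $\mathbb T_+$ with sketch $BSB^H$. RMMV may use any tolerance $\zeta=O(\sqrt T)$.

*Proof.* See Appendix A. ∎

The next bound holds for every sufficiently sparse complete cover.

**Theorem 2.** For every $\delta>0$ there is $\rho_\delta$ with the following property. Take any sequence of complete covers with $m=o(M^{2/3})$. For all large $M$ and every $\rho\ge\rho_\delta$, there is a channel with $\mathsf{snr}=\rho$ on which AML and RMMV both satisfy, almost surely,
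$$\limsup_{T\to\infty}\Gamma_1\le\tfrac12+\delta .$$

*Proof.* See Appendix B. ∎

The last two theorems bound the number of CCCP rounds from below and above.

**Theorem 3.** There are absolute constants $c,\rho_0>0$ such that the following holds. For every even $q\ge4$ and $M=q^2$, there is an explicit complete cover with $m\le2.5\sqrt M$. For each $0<\rho\le\rho_0$ and each integer $k_0\ge1$, some channel with $\mathsf{snr}=\rho$ gives, almost surely,
$$\limsup_{T\to\infty}\Gamma_p\le c\left(\frac{4^{k_0}}{\rho^2\sqrt M}\right)^{1/3}\qquad\text{for all }p\le\sqrt M .$$
The bound holds for RMMV and for each of the first $k_0$ CCCP iterates, capped or not.

*Proof.* See Appendix C. ∎

**Theorem 4.** Take any complete cover with $M\ge2$ and any channel with $\mathsf{snr}\le P$. Let $\Lambda=\lceil16+2\log(1+mP)\rceil$ and $0<\delta<1$. Put
$$k_*=\exp\big(c\sqrt{\Lambda\log\Lambda}\big)$$
for the CCCP, and $k_*=c\Lambda^2$ for the CCCP capped at $P$. Every iterate with $k\ge k_*+c\log(M/\delta)$ satisfies $\liminf_{T\to\infty}\Gamma_p\ge1-\delta$ almost surely, for all $p$.

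*Proof.* See Appendix D. ∎

**Remark 1.** The arrays in Theorem 1 miss some lags, as does the one simulated in [1], but the loss is due to the estimators. With known noise level, CMP minimizes $\|\widehat C-I-BRB^H\|_F$ over $\mathbb T_+$. By the identifiability statement and compactness, it converges to $S$. In case (a), the paths also have orthogonal responses on the full array and number fewer than $m/2$. ◊

**Remark 2.** These are worst-case results, and they do not conflict with the simulations in [1]. The effect does appear at moderate sizes. Take $(q_1,q_2)=(7,9)$ and $M=126$, and use the double star of Appendix A with $K=5$ and one isolated path of power $0.41$. This eleven-path channel has limiting efficiency $\Gamma_1=0.41$. ◊

**Remark 3.** At a small fixed SNR, Theorem 3 gives $\Gamma_p=O(M^{-1/6})$ for AML. So the low-SNR argument that motivates AML is not uniform in $M$. The theorem also keeps $\Gamma_p$ below $1/2$ for $\frac14\log_2M-\log_2(1/\rho)-O(1)$ rounds. Unlike those of Theorem 1, these channels are diffuse, so $\eta_p$ is small. ◊

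**Remark 4.** The number of rounds depends on the starting weight $C_0^{-1}=I$. If it is replaced by $\widehat C^{-1}$, then $R=S$ solves (5) in the limit, and a single round is consistent on a complete cover. This is the known SPICE weighting [6], [7], which needs $T\ge m$. ◊

## VI. Conclusion

The consistency theorems of [1] do not extend to AML or RMMV. On coprime arrays of length $2q_1q_2$, at high SNR, these estimators can lose all but an $O(1/p)$ fraction of an identifiable rank-$p$ channel. Every large, sufficiently sparse complete cover suffers a constant worst-case loss at high enough SNR. On complete covers the CCCP repairs the loss, but no number of rounds independent of $M$ does so.

Two gaps remain. We do not know whether some complete cover with $O(\sqrt M)$ antennas gives AML a positive constant worst-case efficiency. We also do not know whether $O(\log M)$ rounds always suffice at polynomial SNR.

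## Appendix A. Analysis of Coprime Sampling

Let $N=q_1q_2$ and $M=2N$. Form the complete bipartite graph with left vertices $i\in[q_1]$ and a disjoint set of right vertices $j\in[q_2]$. The edge $\nu=(i,j)$ represents the direction $\theta_\nu=i/q_1+j/q_2$. These directions are the $N$ multiples of $1/N$, which we call the grid. The vectors $a_\nu=a(\theta_\nu)$ are orthogonal. Put $b(\theta)=Ba(\theta)$ and $b_\nu=Ba_\nu$.

Given powers $\gamma_\nu\ge0$, let $S^\circ=\sum_\nu\gamma_\nu a_\nu a_\nu^H$. Let $z_\nu$ be the standard basis of a real Euclidean space with one coordinate per edge.

**Proposition 3.** Assign a vector $\phi_v$ in this space to each vertex and a weight $s_\nu\ge0$ to each edge. For $\nu=(i,j)$, put $w_\nu=\phi_i+\phi_j$, and call $\nu$ *tight* if $\|w_\nu\|=1$. Suppose that:

1. All $\|w_\nu\|\le1$, every edge with $s_\nu>0$ is tight, and some edge is not tight.
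2. At every vertex $v$, $\ \sum_{\nu\ni v}s_\nu w_\nu=\sum_{\nu\ni v}\sqrt{\gamma_\nu}\,z_\nu$.
3. At every left vertex, the vectors $w_\nu$ of the tight edges are linearly independent.

Then $R_*=m^{-1/2}\sum_\nu s_\nu a_\nu a_\nu^H$ is the unique minimizer of $F\big(BRB^H,(BS^\circ B^H)^{1/2}\big)$ on $\mathbb T_+$.

*Proof.* We may replace the square root by $Y=\sum_\nu\sqrt{\gamma_\nu}\,b_\nu z_\nu^T$. At antenna $d$, the entry of $b_{(i,j)}$ depends only on $i$ if $q_2\mid d$, and only on $j$ otherwise. Hence $b_{(i,j)}=h_i+h_j$ for suitable vectors $h_v$. Condition 2 then gives
$$Y=\sum_\nu s_\nu b_\nu w_\nu^T. \tag{6}$$

Let $\mathcal F_n(x)=\big|n^{-1}\sum_{t\in[n]}\mathsf e(tx)\big|^2$ be the Fejér kernel. For left and right vertices respectively, define
$$\pi_i(\theta)=\mathcal F_{q_1}\big(q_2(\theta-i/q_1)\big),\qquad\pi_j(\theta)=\mathcal F_{q_2}\big(q_1(\theta-j/q_2)\big).$$
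Each of the two families is nonnegative and sums to one. On the grid, $\pi_v(\theta_\nu)$ is $1$ if $v\in\nu$ and $0$ otherwise. Off the grid, every $\pi_v(\theta)$ is positive.

The frequencies of $\mathsf e(N\theta)\pi_v(\theta)$ have the form $N+q_2t$ with $|t|<q_1$, or $N+q_1t$ with $|t|<q_2$. They all lie in $\mathcal D$. So this function equals $u_v^Hb(\theta)$ for some vector $u_v$. For $V=\sum_vu_v\phi_v^T$, we obtain
$$V^Hb(\theta)=\mathsf e(N\theta)\sum_{i,j}\pi_i(\theta)\pi_j(\theta)\,w_{(i,j)} .$$
The sum is a convex combination. Thus $V^Hb_\nu=w_\nu$, and condition 1 gives $\|V^Hb(\theta)\|<1$ off the grid.

Write any $R\in\mathbb T_+$ as $\sum_lr_la(\theta_l)a(\theta_l)^H$ with $r_l>0$. Testing (3) at $\sqrt m\,V$ and using (6),
$$F(BRB^H,Y)\ \ge\ 2\sqrt m\sum_\nu s_\nu+m\sum_lr_l\big(1-\|V^Hb(\theta_l)\|^2\big)\ \ge\ 2\sqrt m\sum_\nu s_\nu .$$
Both inequalities are equalities exactly when $\sqrt m\,BRB^HV=Y$ and every $\theta_l$ corresponds to a tight edge. By (6), $R_*$ meets these conditions.

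Any other minimizer therefore has weights $s'_\nu$ on tight edges, with $\sum_\nu(s'_\nu-s_\nu)b_\nu w_\nu^T=0$. Multiplying by $u_i^H$ gives $\sum_{\nu\ni i}(s'_\nu-s_\nu)w_\nu=0$. Condition 3 forces $s'=s$. ∎

**Proof of Theorem 1.** We use three kinds of components on disjoint vertex sets. Unused vertices have $\phi_v=0$, and unspecified powers and weights are zero.

*Double star.* Take vertices $i_0,\dots,i_K$ and $j_0,\dots,j_K$. For $1\le k\le K$, place paths of power one on $(i_0,j_k)$ and $(i_k,j_0)$. Call their basis vectors $x_k$ and $y_k$, with means $\bar x$ and $\bar y$. Put
$$\alpha=\sqrt{\frac K{2(K-1)}},\qquad\beta=\sqrt{\frac K2},$$
$$\phi_{i_0}=\beta\bar x,\qquad\phi_{j_k}=\alpha(x_k-\bar x),\qquad\phi_{j_0}=\beta\bar y,\qquad\phi_{i_k}=\alpha(y_k-\bar y).$$
Each vector has squared norm $1/2$, and the left vectors are orthogonal to the right vectors. So every edge inside this component is tight.

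Give the $2K$ paths weight $1/\beta$. Give each edge $(i_k,j_l)$ with $k,l\ge1$ the weight
$$\frac{1/\alpha-1/\beta}K=\frac{\sqrt{K-1}-1}{K\beta}\in[0,1/\beta).$$
The left side of condition 2 equals $K\bar x$ at $i_0$, and $\bar x+(x_k-\bar x)$ at $j_k$, as required. The other vertices are symmetric.

For condition 3, suppose that $\sum_{l=0}^Kt_l(\phi_i+\phi_{j_l})=0$. Orthogonality gives $\sum_lt_l=0$, $t_0=0$ and $t_1=\dots=t_K$. Hence $t=0$.

*Isolated path.* Place a path of power $g$ on one edge $\nu$. Put $\phi_v=z_\nu/2$ at both ends and $s_\nu=\sqrt g$.

*Chain.* Place paths of power $g$ on $(i,j')$, $(i',j')$ and $(i',j)$. In these three coordinates, put
$$\phi_i=\frac{(6,-3,0)}{6\sqrt3},\quad\phi_{i'}=\frac{(-2,5,4)}{6\sqrt3},\quad\phi_j=\frac{(0,-3,6)}{6\sqrt3},\quad\phi_{j'}=\frac{(4,5,-2)}{6\sqrt3}.$$
Each has squared norm $5/12$. For the three paths and the empty edge $(i,j)$, the vectors $6\sqrt3\,w_\nu$ are
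$$(10,2,-2),\quad(2,10,2),\quad(-2,2,10),\quad(6,-6,6).$$
All four edges are tight, and no two of these vectors are parallel. Condition 2 holds with weight $\sqrt{3g}/2$ on each path and $\sqrt{3g}/6$ on the empty edge.

*Assembly.* Use one double star and at least one other component. Different components occupy different coordinates. An edge that is not inside a component therefore has $\|w_\nu\|^2\le1/2+5/12<1$, and Proposition 3 applies. All weights in the double star are at most $\sqrt{2/K}$.

For (a), add $2K$ chains with $g=25/K$. This uses $5K+1$ vertices on each side and gives $8K=p$ paths. The $8K$ chain edges have weights of at least $\sqrt{25/(12K)}>\sqrt{2/K}$. So they span the unique dominant $p$-subspace of $R_*$. They carry power $6Kg=150$ out of $2K+150$, a fraction $600/(p+600)$.

For (b), add $p=2K$ isolated paths with $g=5/p<1$. This uses $3K+1$ vertices on each side. Since $\sqrt g>\sqrt{2/K}$, these paths span the dominant $p$-subspace of $R_*$. Their efficiency is $g$, and $\eta_p=1/(1+g)$.

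*The limit.* As $\rho,T\to\infty$, we have $\widehat C/\rho\to BS^\circ B^H$ in probability. Divide the variables of both programs by $\sqrt\rho$. AML becomes the problem of Proposition 1 with $\tau_n=\rho^{-1/2}$ and zero tolerance. RMMV becomes that problem with $\tau_n=0$ and tolerance $\zeta/\sqrt{\rho T}\to0$. Both rescaled estimates converge to $R_*$.

*Identifiability.* Suppose that $S'\in\mathbb T_+$ has the same sketch as $S$. Since $0,N\in\mathcal D$, the entries of $S'$ at lags $0$ and $N$ are equal. This forces all its paths onto the grid. Every residue modulo $N$ has the form $q_2t-q_1t'$ with $t\in[q_1]$ and $t'\in[q_2]$. So the sketch contains the whole discrete Fourier transform of the grid powers, and $S'=S$. ∎

## Appendix B. Analysis of Arbitrary Complete Covers

Equation (5) is linear in $C$. We can therefore prescribe the output of AML and solve for a channel that produces it.

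**Proof of Theorem 2.** Choose $y\in(1,2)$ with $1/y<1/2+\delta$, and then $r\in(y/2,1)$. Choose $\tau\in(0,1/4)$ so small that
$$\max(1,\,1-r+y)+2y\sqrt{2\tau}<1+r. \tag{7}$$
Implied constants in this proof depend only on these choices. By averaging, some integer $L\in[M/2,(1/2+\tau)M]$ occurs as a difference in $\mathcal D$ only $n_L=O(m^2/M)$ times.

*The output.* Let $E$ be the Toeplitz matrix with ones at lags $\pm L$ and zeros elsewhere. It is a direct sum of $M-L$ two-by-two swap matrices and a zero block of size $2L-M$. Put
$$u=\frac{a(1/(2L))}{\sqrt M},\qquad\widehat R=I+rE+y\,uu^H .$$
We have $u=u_-+u_0$, where $Eu_-=-u_-$, $Eu_0=0$ and $\|u_0\|^2\le2\tau$. So $\widehat R$ acts as $1+r$ on the space $U_+=\ker(E-I)$.

Since $\|uu^H-u_-u_-^H\|\le2\sqrt{2\tau}$, the norm of $\widehat R$ on $U_+^\perp$ is at most the left side of (7). Hence $U_+$ is exactly the top eigenspace of $\widehat R$, and $(1-r)I\preceq\widehat R\preceq2I$.

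*An approximate channel.* Put $r'=2r/(1+r^2)<1$, and define
$$A_0=I+rBEB^H,\qquad D_0=I+r'BEB^H,\qquad\Delta=yBuu^HB^H,\qquad A=A_0+\Delta .$$
The matrix $BEB^H$ couples $n_L$ disjoint pairs of antennas. On each pair, $A_0^2=(1+r^2)D_0$. So $Q=A_0^{-1}D_0A_0^{-1}$ is diagonal, with entry $1/(1+r^2)$ at paired antennas and $1$ at the others. In particular, $\mathcal P(Q)=\lambda I$ for some $\lambda\in[1/2,1]$.

The entries of $\Delta$ have modulus $y/M$. Expanding the inverses gives, in Frobenius norm,
$$A^{-1}(D_0+2\Delta)A^{-1}=Q+\big[2A_0^{-1}\Delta A_0^{-1}-A_0^{-1}\Delta Q-Q\Delta A_0^{-1}\big]+O(m^2/M^2).$$
The bracket vanishes at every entry indexed by two unpaired antennas. It has at most $4mn_L$ other entries, each of size $O(1/M)$. Writing $\mathcal H(X)=\mathcal P(A^{-1}XA^{-1})$, we get
$$\|\mathcal H(D_0+2\Delta)-\lambda I\|_F=O\big((m/M)^{3/2}\big).$$

*The exact channel.* For $X\in\mathcal V$, we have $\operatorname{Tr}(X\mathcal H(X))\ge\|X\|_F^2/4$, because $0\prec A\preceq2I$. So $\mathcal H$ is invertible on $\mathcal V$, with inverse of norm at most $4$. By (1), the Toeplitz solution of $\mathcal H(BRB^H)=\lambda I$ satisfies
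$$\|R-(I+r'E+2y\,uu^H)\|=O(m^{3/2}/M)=o(1). \tag{8}$$
In particular, $R\succeq\frac12(1-r')I$ for large $M$.

For all $t$ above a constant that depends only on $r$, both
$$S=t^2R/\lambda-I\qquad\text{and}\qquad S_1=t\widehat R-I$$
are PSD. They satisfy (5) with $k=0$. Varying $t$ gives every SNR above a constant $\rho_\delta$.

By Proposition 2, the limits of AML and RMMV have top eigenspace $U_+$. For a unit vector $v\in U_+$, (8) gives
$$\frac{v^HSv}{\lambda_1(S)}\le\frac{v^HRv}{\lambda_1(R)}\le\frac{v^HRv}{u^HRu}\le\frac{2+o(1)}{2y-o(1)} .$$
This is below $1/2+\delta$ for large $M$. ∎

## Appendix C. Lower Bound on the Number of Rounds

The channel below has many small correlations with nearly cancelling signs. We add antennas exactly where the signs are positive. The second-order errors of AML then add coherently and create a false peak.

### A. The Array and the Channel

Write $q=2n+2$ and $L=q+1$. The Rudin–Shapiro signs $\varepsilon_i=\pm1$ satisfy $\big|\sum_{i=1}^n\varepsilon_i\mathsf e(ix)\big|\le5\sqrt n$ for all $n$ and $x$ [20]. Label the $M$ antennas $-(q-1),\dots,q(q-1)$, and select
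$$\mathcal D=\{-j:j\in[q]\}\ \cup\ \{jq:j\in[q]\}\ \cup\ \{q-2i:1\le i\le n,\ \varepsilon_i=1\}.$$
The first two sets form a nested array [19]. Their differences $jq+j'$ exhaust $[M]$, so $\mathcal D$ is a complete cover. Also $m\le2q-1+n\le2.5q$.

Modulo $L$, the set $\mathcal D$ splits into one class for each $j\in[q]$. This class is $-j+L\{0,1,j\}$ if $j=2i+1$ with $i\ge1$ and $\varepsilon_i=1$. Otherwise it is $-j+L\{0,j\}$.

Let $\mathcal W$ be the space of real symmetric Toeplitz matrices with the following entries, and zeros at all other nonnegative lags:

- $x_0$ at lag $0$ and $x_1$ at lag $L$. We call these lags *short*.
- $(\alpha_\pm,\beta_\pm)$ at the lags $(2iL,(2i+1)L)$ for $1\le i\le n$, where the subscript is $\varepsilon_i$. We call these lags *long*.

The spectrum of a Hermitian Toeplitz matrix lies within the range of its symbol. So if $(\alpha_\pm,\beta_\pm)=\pm(\alpha,\beta)$, the long part has norm at most
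$$10\sqrt n\,(|\alpha|+|\beta|). \tag{9}$$

Let $\delta=\big(4^{k_0}/(\rho^2\sqrt M)\big)^{1/3}$. We may assume $\delta\le1/2$, since the theorem is trivial otherwise. Put $\chi=(1-\delta)/2$ and $\omega=\delta/(100\sqrt n)$. Define $S^\circ\in\mathcal W$ by
$$x_0=1,\qquad x_1=-\chi,\qquad(\alpha_\pm,\beta_\pm)=\pm\,\omega(1,4).$$
Its short part has symbol in $[\delta,2]$, and its long part has norm at most $\delta/2$. Thus $0\preceq S^\circ\preceq3I$. Take $S=\rho S^\circ$ and $G=BSB^H$, so that $C=I+G$.

### B. Expansion of the Iterates

Consider real matrices that are block diagonal over the classes of $\mathcal D$. Let $\mathcal U$ be the algebra of those whose blocks, for $j\ge2$, depend only on the parity of $j$ and on $\varepsilon_{\lfloor j/2\rfloor}$. It contains $B\mathcal WB^H$, and $\mathcal P$ maps its symmetric members into $B\mathcal WB^H$. Define on it the norm
$$\|X\|_*=3\max_{\text{short entries}}|X_{dd'}|+3\omega^{-1}\max_{\text{long entries}}|X_{dd'}|.$$

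Call the antennas $jq$ with $j\ge2$ *far*. An entry of a block is long exactly when one of its two indices is far and the other is not. So a product of short and long parts is long exactly when one factor is long. Since blocks have size at most three and $\omega\le1$, the norm is submultiplicative. Moreover, $\|\mathcal PX\|_*\le\|X\|_*$ and $\|G\|_*\le15\rho$.

In the rest of this appendix, matrix $O(\cdot)$ terms refer to this norm. All implied constants are absolute, and $\rho_0$ is sufficiently small.

**Proposition 4.** There are $A_k\in B\mathcal WB^H$, with $A_0=I$, such that $\mathcal P(A_{k+1}^{-1}CA_{k+1}^{-1}-A_k^{-1})=0$ and
$$A_k=I+tG-\tfrac12t(1-t)\,\mathcal P(G^2)+O(2^{-k}\rho^3),\qquad t=1-2^{-k}. \tag{10}$$

*Proof.* Write $A_k=C-E_k$, so that $E_0=G$. With $N_l(E)=(C^{-1}E)^lC^{-1}$, the Neumann series give
$$(C-E)^{-1}=\sum_{l\ge0}N_l(E),\qquad(C-E)^{-1}C(C-E)^{-1}=\sum_{l\ge0}(l+1)N_l(E).$$
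On $B\mathcal WB^H$, the linear map $\mathcal H=\mathcal P\circ N_1$ differs from the identity by $O(\rho)$. The required equation becomes
$$E_{k+1}=\tfrac12E_k+\tfrac12\mathcal H^{-1}\mathcal P\sum_{l\ge2}\big[N_l(E_k)-(l+1)N_l(E_{k+1})\big].$$

For small $\|E_k\|_*$, the right side, as a function of $E_{k+1}$, is a contraction of the ball of radius $\|E_k\|_*$ in $B\mathcal WB^H$. Its fixed point satisfies $E_{k+1}=E_k/2+O(\|E_k\|_*^2)$. The norms therefore decrease geometrically. The product of the factors $1+O(\|E_k\|_*)$ is then bounded, so $E_k=O(2^{-k}\rho)$.

Substituting back gives $2E_{k+1}-E_k=\frac14\mathcal P(E_k^2)+O(4^{-k}\rho^3)$. For $Z_k=2^kE_k$, this reads
$$Z_{k+1}-Z_k=2^{-k-2}\,\mathcal P(Z_k^2)+O(2^{-k}\rho^3).$$
Summing once gives $Z_k=G+O(\rho^2)$. Using this and summing again gives $Z_k=G+\frac t2\mathcal P(G^2)+O(\rho^3)$, which is (10). ∎

### C. Proof of Theorem 3

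Fix $k\ge1$. Put $\kappa=t(1-t)\rho^2/2$, so that $\kappa\ge2^{-k-2}\rho^2$. Write $G=\rho(I+H)$, where $H$ has zero diagonal. Let $R_k\in\mathcal W$ satisfy $A_k=I+BR_kB^H$. By (10),
$$R_k=(t\rho-2\kappa)S^\circ+\kappa D,\qquad BDB^H=I-\mathcal P(H^2)+O(\rho).$$

*The second-order term.* The diagonal entries of $H^2$ lie in $[0,0.26]$. On a class with at most two elements, $H^2$ is diagonal. On a three-element class, its off-diagonal entries are $4\omega^2$ at lag $L$, $-4\chi\omega$ at lag $2iL$, and $-\chi\omega$ at lag $(2i+1)L$.

The lag $2iL$ also occurs in one two-element class, so averaging halves its value. The long parameters of $D$ are therefore
$$(\alpha_+,\beta_+)=\chi\omega(2,1)+O(\rho\omega),\qquad(\alpha_-,\beta_-)=O(\rho\omega).$$

Let $J_0$ and $J_1$ be the PSD Toeplitz matrices with entries $1$ and $(-1)^l$, respectively, at every lag $lL$, and zeros elsewhere. The mean of the two parameter pairs is matched by $\mu_0J_0+\mu_1J_1$, where
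$$\mu_0=\tfrac34\chi\omega\,(1+O(\rho)),\qquad\mu_1=\tfrac14\chi\omega\,(1+O(\rho)).$$
The remainder $D-\mu_0J_0-\mu_1J_1$ has diagonal in $[0.7,1.1]$. By (9), its long part has norm at most $10\omega\sqrt n\le0.05$. Its part at lags $\pm L$ also has norm at most $0.05$, because $\omega\le1/200$. So the remainder lies between $0$ and $2I$, and
$$R_k=\kappa\mu_0J_0+\kappa\mu_1J_1+R',\qquad0\preceq R'\preceq3\rho I. \tag{11}$$

Thus $R_k$ is PSD. Its diagonal is at most $t\rho$, so it satisfies every cap $P\ge\rho$. By Proposition 2 and induction, $R_k$ is the $k$-th population iterate. The RMMV limit is $I+R_1$.

*The dominant subspace.* The full array has $L$ residue classes modulo $L$, each of size $q-1$ or $q$. Let $\Pi$ project onto the span of their indicator vectors, and put $\Pi^\perp=I-\Pi$. Then $\Pi^\perp J_0=0$, $\|J_1\|\le q$ and $\|J_1\Pi\|\le1$.

By (11), the top $L$ eigenvalues of $R_k$ are at least
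$$g=\kappa\mu_0(q-1)\ge c\,2^{-k}\rho^2\delta M^{1/4}.$$
Let $v$ be a unit eigenvector with eigenvalue at least $g$. Applying $\Pi^\perp$ to its eigenvalue equation gives
$$g\,\|\Pi^\perp v\|\le\kappa\mu_1\big(q\|\Pi^\perp v\|+1\big)+3\rho .$$
Since $\kappa\mu_1q\le g/2$ and $\kappa\mu_1\le\rho$, we get $\|\Pi^\perp v\|\le8\rho/g$. For $k\le k_0$, the definition of $\delta$ gives $\|\Pi^\perp v\|^2=O(\delta)$.

On the normalized indicator of a class of size $s$, the short part of $S^\circ$ has quadratic form $1-(1-\delta)(s-1)/s\le\delta+1/s$. As $S^\circ$ is block diagonal over the classes,
$$\|\Pi S^\circ\Pi\|\le\tfrac32\delta+\tfrac1{q-1}=O(\delta).$$
Therefore
$$v^HS^\circ v\le2\|\Pi S^\circ\Pi\|+6\|\Pi^\perp v\|^2=O(\delta).$$
For $p\le\sqrt M<L$, every dominant $p$-subspace of $R_k$ has an orthonormal basis of such vectors $v$. The denominator of $\Gamma_p$ is at least $p\rho$, so $\Gamma_p=O(\delta)$. ∎

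## Appendix D. Upper Bound on the Number of Rounds

For the population iterates, capped or not, define
$$X_k=C^{1/2}C_k^{-1}C^{1/2},\qquad\Psi_k=\|X_k-I\|_F^2 .$$

**Proposition 5.** The sequence $\Psi_k$ is nonincreasing, and the following hold.

1. If $X_k\succeq I/9$, then $\Psi_{k+1}\le\frac23\Psi_k$.
2. If $\lambda_{\min}(X_{k+1})<1/9$, then $\lambda_{\min}(X_k)\le\frac32\Psi_0\,\lambda_{\min}(X_{k+1})$.
3. If $w\ge1$ is an integer and $X_k\succeq e^{-w}I$, then $\Psi_{k+2w}\le8\Psi_k/w$.

*Proof.* The true covariance is feasible in (2). Optimality therefore gives
$$\operatorname{Tr}\big[(C_k^{-1}-C_{k+1}^{-1}CC_{k+1}^{-1})(C-C_{k+1})\big]\ge0 .$$
This rearranges to
$$\Psi_k-\Psi_{k+1}\ge\operatorname{Tr}\big(X_kX_{k+1}^{-1}+X_{k+1}+X_k^2-3X_k\big).$$
For PSD matrices $U,V$ of order $m$, we have $\operatorname{Tr}(UV)\ge\sum_i\lambda_i(U)\lambda_{m+1-i}(V)$ [21, Ch. 9]. Hence
$$\Psi_k-\Psi_{k+1}\ge\sum_ih\big(\lambda_i(X_k),\lambda_i(X_{k+1})\big),\qquad h(x,y)=\frac xy+y+x^2-3x. \tag{12}$$

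Since $x/y+y\ge2\sqrt x$,
$$h(x,y)\ge2\sqrt x+x^2-3x=(1-x)^2\big(1-(1+\sqrt x)^{-2}\big)\ge0 .$$
This proves monotonicity. Together with $h(x,y)\ge x/y-3x$, it also gives
$$h(x,y)\ge\tfrac13(1-x)^2\ \text{ if }x\ge\tfrac19,\qquad h(x,y)\ge\frac{2x}{3y}\ \text{ if }y<\tfrac19 . \tag{13}$$
Parts 1 and 2 follow from (12) and (13).

For part 3, fix $i$ and write $x_t=\lambda_i(X_t)$. Put
$$H_i=\sum_{t=k}^{k+2w-1}h(x_t,x_{t+1}),\qquad\mathcal I=\{k+w,\dots,k+2w-1\}.$$
Call a time $t$ *low* if $x_t<1/9$. By (13), the times in $\mathcal I$ that are not low contribute at most $3H_i$ to $\sum_{t\in\mathcal I}(1-x_t)^2$. Each low time contributes at most one.

Split the low times in $\{k+1,\dots,k+2w-1\}$ into maximal runs. Consider a run $a+1,\dots,a+l$ that meets $\mathcal I$. By (13) and the arithmetic-geometric mean inequality,
$$\sum_{t=a}^{a+l-1}h(x_t,x_{t+1})\ \ge\ \frac{2l}3\left(\frac{x_a}{x_{a+l}}\right)^{1/l}\ \ge\ \frac{2l}{3e}.$$
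For the last step, if $a>k$ then $x_a\ge1/9>x_{a+l}$. If $a=k$, then $l\ge w$ and $x_a\ge e^{-w}$.

So $\mathcal I$ contains at most $5H_i$ low times, and $\sum_{t\in\mathcal I}(1-x_t)^2\le8H_i$. Summing over $i$ and using (12),
$$w\,\Psi_{k+2w}\le\sum_{t\in\mathcal I}\Psi_t\le8\sum_iH_i\le8\Psi_k .$$
This proves part 3. ∎

**Proof of Theorem 4.** We have $X_0=C\succeq I$ and $\Psi_0\le(m\,\mathsf{snr})^2\le e^\Lambda/4$. We first show that $\Psi_k\le1/4$ within $k_*$ rounds.

Without a cap, part 2 of Proposition 5 gives $X_k\succeq e^{-k\Lambda}I$ by induction. Put $n_l=(2\Lambda+1)^l$. Part 3, with $k=n_l$ and $w=\Lambda n_l$, gives $\Psi_{n_{l+1}}\le\Psi_{n_l}/n_l$. Thus
$$\Psi_{n_l}\le\tfrac14e^\Lambda(2\Lambda+1)^{-l(l-1)/2}.$$
This is at most $1/4$ for $l=1+\big\lceil\sqrt{2\Lambda/\log(2\Lambda+1)}\,\big\rceil$. For that $l$, we have $\log n_l=O(\sqrt{\Lambda\log\Lambda})$.

With the cap, $C_k\preceq(1+mP)I$, so $X_k\succeq e^{-\Lambda}I$ for every $k$. Part 3 with $w=\Lambda\ge16$ halves $\Psi_k$ every $2\Lambda$ rounds. So $O(\Lambda^2)$ rounds suffice.

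Once $\Psi_k\le1/4$, we have $X_k\succeq I/2$, and part 1 applies in every later round. After $s$ further rounds,
$$\sqrt{\Psi_k}\le\min(1,m\,\mathsf{snr})\,(2/3)^{s/2}.$$
Since $C_k-C=C^{1/2}(X_k^{-1}-I)C^{1/2}$, inequality (1) gives
$$\|S_k-S\|\le2\sqrt M\,(1+m\,\mathsf{snr})\sqrt{\Psi_k}\le4m\sqrt M\,\mathsf{snr}\,(2/3)^{s/2}.$$
A dominant $p$-subspace of $S_k$ loses at most $2p\|S_k-S\|$ in captured power. Hence
$$1-\Gamma_p\le8m\sqrt M\,(2/3)^{s/2},$$
which is at most $\delta$ for $s\ge c\log(M/\delta)$. ∎
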